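# Combining Regret Guarantees in Games with Bandit Feedback: A Tight $T^{1/6}$ Price for Pure-Strategy Maximin Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure-strategy maximin regret measures how far a learner falls short of the best payoff that a single action guarantees in an unknown zero-sum game. Ito et al. (2026) proved two incomparable instance-dependent guarantees for it, one for Tsallis-INF and one for an optimistic algorithm that observes the opponent's actions. They asked whether one algorithm can have both.

We show that none can. Already on $4\times2$ games, every learner misses one of the guarantees by a factor $\tilde\Omega(T^{1/6})$, where $T$ is the horizon. More generally, losing a factor $\rho$ on the optimistic guarantee and a factor $\kappa$ on the Tsallis-INF guarantee requires $\rho\kappa^2=\tilde\Omega(\sqrt T)$. We give an algorithm that attains this whole curve, up to logarithms, in games of any size.

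The obstruction comes only from the Tsallis-INF bound for games without a pure equilibrium. The two logarithmic bounds can be combined at a cost of $O(\log m)$, where $m$ is the learner's number of actions. Our algorithm also replaces the product of inverse gaps in the Tsallis-INF bound by their sum.

**Keywords:** Zero-Sum Games; Bandit Feedback; Lower Bounds; Pareto Frontier; Maximin Regret

## 1 Introduction

A learner with bandit feedback cannot avoid $\sqrt T$ external regret against an arbitrary opponent. Much smaller regret is possible when the benchmark is a value of the game. Ito et al. (2026) showed this for *pure-strategy maximin regret* (PSMR), using two different algorithms.

The first is Tsallis-INF (Zimmert and Seldin, 2021). Its PSMR is $O(c\log T)$ in games with a strict pure-strategy Nash equilibrium (PSNE). It is $O(m/\Delta^{\rm mix})$ when mixing raises the value of the game by $\Delta^{\rm mix}$. The second, which we call Maximin-UCB, observes the opponent's actions and plays a maximin row of an optimistic payoff matrix. Its PSMR is $O(c'\log T)$ in every game.

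The constants $c$ and $c'$ depend on different gaps, and either can be far smaller than the other. A learner who does not know the game therefore does not know which algorithm to run. The first open question of Ito et al. (2026) concerns this choice: **can a learner who observes the opponent's actions have the guarantees of both algorithms?**

We answer no, and we determine up to logarithmic factors how close a learner can come.

**Contributions and Organization.** Section 2 states the model and the two guarantees. The results are as follows.

- Section 3 proves the lower bound. A learner that keeps the Maximin-UCB guarantee has PSMR $\tilde\Omega(\sqrt T)$ in a $4\times2$ game where Tsallis-INF guarantees $\tilde O(T^{1/4})$. Its worst-case Nash-value regret is $\Omega(T/\log T)$.
- Section 4 shows that the two logarithmic bounds are compatible: one algorithm has PSMR $O(\min\{c,c'\}\log T\log m)$. In games with a strict PSNE, its bound is additive in the inverse row and column gaps and does not depend on the opponent's number of actions.
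- Section 5 extends this algorithm to match the lower bound. The trade-off is $\rho\kappa^2=\tilde\Theta(\sqrt T)$, so the best common factor is $\tilde\Theta(T^{1/6})$.

### 1.1 Related Work

**Learning against an Arbitrary Opponent.** O'Donoghue et al. (2021) obtained $\tilde O(\sqrt T)$ Nash-value regret with observed actions. Maiti et al. (2025) obtained polylogarithmic bounds in $2\times2$ games. Zhang (2026) recently proved a bound $C(A)\log^2(eT)$ for every matrix $A$. That theorem leaves $C(A)$ unspecified, whereas our question is about the constants. The analyses of Ito et al. (2026) and Zhang (2026) both use reward above the value of the game to pay for estimation, and so does ours.

**Pareto Frontiers in Bandits.** Lattimore (2015) showed that very small regret to one arm forces large regret to the others. Our Proposition 3 follows his argument. Bilodeau et al. (2022) and Liu et al. (2024) proved related limits for bandits with side observations, and Müller et al. (2025) studied combining minimax play with regret minimization. Our main lower bound needs a further step because PSMR is signed: one rare run with a large surplus can cancel the deficit of all other runs.

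**Algorithmic Tools.** We use successive elimination (Even-Dar et al., 2006) and constant regret to a baseline (Even-Dar et al., 2008; Sani et al., 2014). Our Lemma 4 assembles known ideas: Prod updates (Cesa-Bianchi et al., 2007), betting on sleeping experts (Jun et al., 2017), and the constraint reduction of Cutkosky and Orabona (2018).

## 2 Preliminary

**Notations.** Logarithms are natural and $(z)_+=\max\{z,0\}$. The symbols $O,\Omega,\Theta$ hide universal constants. A tilde also hides powers of $\log T$.

**Problem Statement.** The game is an unknown matrix with $m\ge2$ rows, $m_y\ge2$ columns and entries $u(x,y)\in[-1,1]$. We extend $u$ linearly to distributions. The horizon $T\ge4$ is known.

In round $t$, the learner picks a row $x_t$ while the adversary, who may use the entire past, picks a column $y_t$. The learner is *informed*: she observes $y_t$ and a reward $r_t\in[-1,1]$ with conditional mean $u(x_t,y_t)$. We write $\mathbb E_t$ for expectation given the past and $y_t$.

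**Properties of the Game.** Let $v^*=\max_x\min_yu(x,y)$, let $v^{\rm mix}$ be the Nash value, and set
$$\Delta^{\rm mix}=v^{\rm mix}-v^*,\qquad \Delta_{xy}=v^*-u(x,y),\qquad K=m+\sum_{x,y:\,\Delta_{xy}>0}\frac1{\Delta_{xy}}.$$
The term $m$ changes $K$ by at most a constant factor when the maximin row is unique.

A pair $(x^*,y^*)$ is a *strict PSNE* if the gaps
$$\Delta^r_x=u(x^*,y^*)-u(x,y^*)\quad(x\ne x^*),\qquad \Delta^c=\min_{y\ne y^*}u(x^*,y)-u(x^*,y^*)$$
are all positive. In that case we put $H=\sum_{x\ne x^*}1/\Delta^r_x$, so $H\ge m/4$.

**Known Guarantees.** Define
$$\mathrm{PSMR}_T=\mathbb E\sum_{t=1}^T\big(v^*-u(x_t,y_t)\big),\qquad \mathrm{NR}_T=\mathrm{PSMR}_T+\Delta^{\rm mix}T.$$
The second quantity is the Nash-value regret. By Theorem 1 of Ito et al. (2026) and its proof, Tsallis-INF satisfies, for every $n\ge1$ and every adaptive adversary,
$$\mathrm{PSMR}_n\le O(\sqrt{mn})-\Delta^{\rm mix}n,\qquad\text{and}\qquad \mathrm{PSMR}_n\le O\Big(\frac{H\log(en)}{\Delta^c}\Big)\ \text{ given a strict PSNE}.\tag{1}$$
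Their guarantees for Tsallis-INF and Maximin-UCB are thus $O(\mathsf R_{\rm Ts})$ and $O(\mathsf R_{\rm UCB})$ (the latter by their Theorem 4), where
$$\mathsf R_{\rm Ts}=\min\Big\{\sqrt{mT},\ \frac{H\log T}{\Delta^c},\ \frac m{\Delta^{\rm mix}}\Big\},\qquad \mathsf R_{\rm UCB}=K\log T.$$
An undefined term is read as $+\infty$.

**Goal.** A pair $(\rho,\kappa)\in[1,\infty)^2$ is *achievable* at horizon $T$ if, for all $m$ and $m_y$, some informed learner satisfies
$$\mathrm{PSMR}_T\le\min\{\rho\,\mathsf R_{\rm UCB},\ \kappa\,\mathsf R_{\rm Ts}\}$$
in every game, against every adversary. We want to find the achievable pairs. When $m>T$, all our upper bounds follow from $\mathrm{PSMR}_T\le2T$, so we assume $m\le T$.

## 3 Lower Bound

The Maximin-UCB guarantee requires $O(\log T)$ regret in every game with $K\le12$. This requirement alone is incompatible with the Tsallis-INF guarantee.

**Theorem 1.** *Let $1\le B\le10^{-6}\sqrt{T/\log T}$. Suppose an informed learner has $\mathrm{PSMR}_T\le B$ in every $4\times2$ game with $K\le12$. Then there is a $4\times2$ game with*
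$$\Delta^{\rm mix}=\Theta\big(B^{-1/2}\,T^{-1/4}\log^{-3/4}T\big)$$
*in which, against uniformly random columns,*
$$\mathrm{PSMR}_T\ \ge\ \frac1{100}\sqrt{\frac T{\log T}}\ =\ \Omega\Big(\frac1{B\,(\Delta^{\rm mix})^2\log^2T}\Big).$$

The construction has two flat rows that are too close to tell apart, which costs about $\sqrt T$. The other two rows form a matching-pennies game whose value is above or below $v^*$ by about $\Delta$. When it is above, Tsallis-INF collects enough there to cover the cost of the flat rows.

Learning the sign costs about $1/\Delta$ when the value is below $v^*$. A learner with budget $B$ can afford this only with probability about $B\Delta$. Her expected surplus is then about $B\Delta^2T$, and we choose $\Delta$ to make this less than $\sqrt T$.

**Proof.** Put
$$\lambda=\log T,\qquad n=\big\lceil1200B\sqrt{\lambda T}\big\rceil,\qquad \varepsilon=\frac1{20\sqrt{\lambda T}},\qquad \Delta=\frac1{60\sqrt{\lambda n}}.$$
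The assumption on $B$ gives $\lambda\ge2$ and $n\le T/100$. Hence $\varepsilon\le\Delta\le1/60$. Consider
$$A^0=\begin{pmatrix}0&0\\0&0\\ \frac14-\Delta&-\frac14-\Delta\\[2pt]-\frac14-\Delta&\frac14-\Delta\end{pmatrix}.$$
For $i\in\{1,2\}$, obtain $A^i$ by adding $\varepsilon$ to row $i$ and $3\Delta$ to rows 3 and 4. Rewards lie in $\{-1,1\}$, and columns are independent and uniform. Write $\mathbb P_i$ and $\mathbb E^i$ for probability and expectation in $A^i$.

The game $A^0$ has $v^*=0$ and $K\le12$. The games $A^1$ and $A^2$ have $v^*=\varepsilon$. Their Nash value is $2\Delta$: the uniform mixture of rows 3 and 4 guarantees $2\Delta$, and uniform columns concede no more. So their $\Delta^{\rm mix}$ lies in $[\Delta,2\Delta]$, which is of the stated order.

Let $N$ count the plays of rows 3 and 4, and let $E=\{N\ge n\}$. In $A^0$ the PSMR equals $\Delta\,\mathbb E^0N$. Markov's inequality gives
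$$\mathbb P_0(E)\le p:=\frac B{\Delta n},\qquad\text{and we note that } p\ge \frac1T.$$

Let $\tau$ be the round of the $n$-th such play, or $T$ if there is none. Up to $\tau$, the squared differences between the played entries of $A^i$ and $A^0$ sum to at most
$$s=\varepsilon^2T+9\Delta^2n=\frac1{200\lambda}.$$
The change-of-measure bound of Lemma 9 (Appendix A) and $p^{-1/\lambda}\le e$ give
$$\mathbb P_i(E)\le e^{2\lambda s}p^{1-1/\lambda}\le3p.$$
By the same lemma, the histories up to $\tau$ under $\mathbb P_0$ and $\mathbb P_i$ are within total variation distance $0.1$.

Let $N_i$ count the plays of row $i$ up to $\tau$. Choose $i\in\{1,2\}$ with $\mathbb E^0N_i\le T/2$. Then $\mathbb E^iN_i\le0.6T$.

In $A^i$, row $i$ earns $\varepsilon$ on average, the other flat row earns $0$, and rows 3 and 4 earn $2\Delta$. Rounds after $\tau$ exist only on $E$. Therefore
$$\begin{aligned}\mathrm{PSMR}_T&\ge\varepsilon T-\varepsilon\,\mathbb E^iN_i-2\Delta n-2\Delta T\,\mathbb P_i(E)\\&\ge0.4\,\varepsilon T-2\Delta n-\frac{6BT}n\\&\ge\Big(\frac1{50}-\frac1{300}-\frac1{200}\Big)\sqrt{\frac T\lambda}\ \ge\ \frac1{100}\sqrt{\frac T\lambda}.\qquad\blacksquare\end{aligned}$$

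With $B=O(\log T)$, the theorem says that keeping the Maximin-UCB guarantee turns $1/\Delta^{\rm mix}$ into $1/(\Delta^{\rm mix})^2$, up to logarithms. All three matrices have spectral norm below one. Taking $B=O(\log^2T)$ therefore also rules out combining the two guarantees of Ito et al. (2026) for bilinear games.

**Remark 2.** The tie in $A^0$ is inessential. The theorem holds for $4\times3$ games even if the bound $B$ is required only in games with a strict PSNE and $K\le18$.

To see this, replace the four zeros of $A^0$ by a small $\xi>0$ and append the column $(0,-\frac12,-\frac12,-\frac12)^\top$. Then $(1,3)$ is a strict PSNE and $K\le18$. Append a column of ones to $A^1$ and $A^2$, and let the adversary use only the first two columns. PSMR is continuous in $\xi$, so letting $\xi\to0$ gives $\Delta\,\mathbb E^0N\le B$. This is the only use the proof makes of the hypothesis.

The same games show that the Maximin-UCB guarantee is incompatible with $\sqrt T$ Nash-value regret, and hence with $\sqrt T$ external regret.

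**Proposition 3.** *Let $1\le B\le\sqrt T/20$. A learner with $\mathrm{PSMR}_T\le B$ in every $4\times2$ game with $K\le12$ has $\mathrm{NR}_T\ge T/(100B)$ in some $4\times2$ game.*

**Proof.** Use $A^0$ and $A^1$ with $\varepsilon=0$ and $\Delta=1/(100B)$. Then $\mathbb E^0N\le B/\Delta\le T/4$. The KL divergence between $\pm1$ variables with means $a,b\in[-\frac12,\frac12]$ is at most $(a-b)^2$ (Ito et al., 2026, Appendix B). The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le9\Delta^2\,\mathbb E^0N\le0.09$. By Pinsker's inequality, $\mathbb E^1N\le T/2$. Thus in $A^1$ we have $\mathrm{NR}_T=2\Delta(T-\mathbb E^1N)\ge\Delta T$. $\blacksquare$

This is consistent with Zhang (2026), because the game depends on $T$.

## 4 Combining the Two Logarithmic Bounds

The hard games of Theorem 1 have no PSNE. We now show that the Tsallis-INF bound for games with a strict PSNE can be combined with $\mathsf R_{\rm UCB}$.

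Tsallis-INF benefits from a surplus of at least $\Delta^c$ whenever the opponent deviates from $y^*$. Collecting this surplus requires playing $x^*$. An optimistic algorithm may abandon $x^*$ for a long time, because other rows have rarely been seen against $y^*$ and still look better. Our algorithm has two parts. A baseline explores rows evenly, which limits the cost of dropping $x^*$. A betting rule then collects the surplus at constant expected cost.

### 4.1 The Baseline

The baseline, Sweep, is called in some of the rounds and sees only the feedback of those rounds. A *block* of row $x$ is a nonempty run of consecutive elements in one of these lists:

- the past calls on which $x$ was played;
- for some column $y$, the past calls on which $(x,y)$ was played.

Let $\hat u(Q)$ be the mean reward of a block $Q$, and let $L=10\log T$. Sweep works in phases and maintains two indices, with $\min\emptyset=+\infty$:
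$$U(x)=\min_{\text{blocks }Q\text{ of }x}\Big\{\hat u(Q)+\sqrt{\tfrac L{|Q|}}\Big\},\qquad \widetilde U(x)=\min_{\substack{\text{blocks }Q\text{ of }x\\\text{within the current phase}}}\Big\{\hat u(Q)+2\sqrt{\tfrac L{|Q|}}\Big\}.$$

> **Algorithm 1: Sweep**
>
> Set $V=1$. For phases $k=0,1,\dots$, with $n_k=2^k$ and $\theta_k=24\sqrt{mL/n_k}$:
>
> 1. Set $S=\{x:U(x)\ge V-\theta_k\}$.
> 2. On each of the next $n_k$ calls:
>    - If $S\neq\emptyset$, play a uniformly random $x\in S$ and record the feedback. Remove $x$ from $S$ if now $\widetilde U(x)<V$.
>    - Otherwise, pick a *leader* $x\in\arg\max U$ and set $V\leftarrow\min\{V,U(x)\}$. Play $x$ and record the feedback.

Let $S_t$ and $b^t$ be the set and the distribution that Sweep would use if it were called in round $t$.

### 4.2 Results and Analysis for Sweep-and-Bet

For a sequence $p=(p^t)$ of distributions over rows, write
$$R(p)=\mathbb E\sum_{t=1}^T\big(v^*-u(p^t,y_t)\big).$$
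The next lemma is proved in Appendix A.

**Lemma 4.** *Consider at most $T$ experts. Before round $t$, the learner knows which experts are awake, and each awake expert $e$ recommends a distribution $p^{t,e}$. After the round she receives estimates $d^e_t\in[-D,D]$, where $1\le D\le2T$. Suppose that for every awake $e$,*
$$\mathbb E_td^e_t=u(p^{t,e},y_t)-u(b^t,y_t),\qquad \mathbb E_t(d_t^e)^2\le\nu_t\le D^2.$$
*There is a rule, Bet, whose distributions $q^t$ satisfy $R(q)\le R(b)+1$ and, for every $e$,*
$$R(q)\le R(b)-\mathbb E\sum_{t:\,e\text{ awake}}d^e_t+O\Big(\sqrt{\mathcal V^e\log T}+D\log T\Big),\qquad \mathcal V^e=\mathbb E\sum_{t:\,e\text{ awake}}\nu_t.$$

The full algorithm has a parameter $\gamma$, which is zero in this section.

> **Algorithm 2: Sweep-and-Bet**, with $\gamma\in\{0\}\cup[\frac1T,\frac14]$
>
> In each round, independently draw $I_t\in\{1,2,3,4\}$ with probabilities $\frac12,\ \frac18,\ \gamma,\ \frac38-\gamma$. Play according to option $I_t$:
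>
> 1. Call Sweep.
> 2. Sample from $q^t$, the output of a copy of Bet whose experts are the rows. Row $x$ is awake when $x\in S_t$, and
> $$d^x_t=2\,\mathbb 1[I_t=1]\,r_t\,\big(|S_t|\,\mathbb 1[x_t=x]-1\big).$$
> 3. Call Tsallis-INF, which sees only its own rounds. Denote its current distribution by $s^t$.
> 4. Sample from $\bar q^t$, the output of a second copy of Bet. Its only expert is always awake, recommends $s^t$, and has
> $$d_t=r_t\,\big(\mathbb 1[I_t=3]/\gamma-2\,\mathbb 1[I_t=1]\big).$$
>
> Update both copies of Bet after every round. If $\gamma=0$, omit the second copy and set $\bar q^t=b^t$.

**Theorem 5.** *In every game and against every adaptive adversary, Sweep-and-Bet with $\gamma=0$ satisfies*
$$\mathrm{PSMR}_T=O\big(\min\{K\log T\log m,\ \sqrt{mT\log T}\}\big).$$
*If the game has a strict PSNE, it also satisfies*
$$\mathrm{PSMR}_T=O\Big(\Big(H+\frac m{\Delta^c}\Big)\log T\log m\Big).$$

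The proof is in Appendix B. Its main step concerns a phase whose level $V=v^*+w$ is so high that $x^*$ is removed. Any row played after that removal has shared about $L/w^2$ calls with $x^*$. The surplus of the previous phase limits that row's cost to $O(L/w)$. The cost can therefore be charged to rounds in which $x^*$ was awake and Bet could collect its surplus.

Theorem 5 compares with the results of Ito et al. (2026) as follows.

- Since $H+m/\Delta^c\le6H/\Delta^c$, it matches both logarithmic bounds up to $O(\log m)$. It gives $O(\log T)$ on both $2\times2$ examples they use to show that the bounds are incomparable.
- They prove that a product of inverse gaps is necessary when the opponent's actions are hidden. With observed actions a sum suffices, however many columns there are.
- The worst-case bound removes the factor $\sqrt{m_y}$ from that of Maximin-UCB.

**Remark 6.** Both terms of the sum are needed. Let $\Delta^r,\Delta^c\le\frac1{100}$ and $T\ge m/\min\{\Delta^r,\Delta^c\}^2$, with $\pm1$ rewards. Let row $i$ be $(0,\Delta^c)$ and every other row $(-\Delta^r,-3\Delta^c)$. The adversary plays column 2 for $n=\lfloor m/(40\Delta^c)^2\rfloor$ rounds and column 1 afterwards.

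Choose $i$ with the fewest expected plays in the first $n$ rounds when all rows equal $(-\Delta^r,-3\Delta^c)$. As in Proposition 3, the KL divergence over these rounds is at most $0.01$. So row $i$ is played at most $0.6n$ times in expectation, and $\mathrm{PSMR}_T\ge0.6\,\Delta^cn=\Omega(m/\Delta^c)$. Using column 1 throughout, with $n=\lfloor m/(10\Delta^r)^2\rfloor$, gives $\Omega(m/\Delta^r)=\Omega(H)$ in the same way.

## 5 Extension to General Games

Theorem 1 leaves room for one strategy: pay for an expensive search with small probability. We implement it by drawing $\gamma$ once, before play begins. Given a budget $\beta\ge1$, set
$$\gamma=\min\Big\{\frac14,\ \frac{\beta^2m}{\xi^2T}\Big\},\qquad \xi\text{ uniform on }(0,1].\tag{2}$$
The Tsallis-INF rounds then cost $O(\beta m\log T)$ on average. With probability about $\min\{1,\beta\Delta^{\rm mix}\}$, they are frequent enough for Bet to detect the benefit of mixing.

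**Theorem 7.** *In every game and against every adaptive adversary, Sweep-and-Bet with $\gamma$ drawn as in (2) satisfies*
$$\mathrm{PSMR}_T=O\big(\min\{(K\log m+\beta m)\log T,\ \sqrt{mT\log T}\}\big).$$
*Moreover:*

- *if the game has a strict PSNE, then $\mathrm{PSMR}_T=O\big(H\log T\log m/\Delta^c\big)$;*
- *if $\Delta^{\rm mix}>0$, then $\displaystyle\mathrm{PSMR}_T=O\Big(\frac{m\log T}{\Delta^{\rm mix}}+\frac{m\log^{3/2}T}{\beta\,(\Delta^{\rm mix})^2}\Big)$.*

The proof is in Appendix C. Together with Theorem 1, it determines the achievable pairs.

**Corollary 8.** *There are universal constants $c,C>0$ with the following properties.*

- *Every achievable pair satisfies $\rho\kappa^2\ge c\sqrt T/\log^{7/2}T$.*
- *Every pair with $\rho,\kappa\ge C\log T$ and $\rho\kappa^2\ge C\sqrt T\log^2T$ is achievable.*

*In particular, the best factor within which one learner can guarantee $\min\{\mathsf R_{\rm UCB},\mathsf R_{\rm Ts}\}$ is $\tilde\Theta(T^{1/6})$.*

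**Proof.** For the first claim, put $B=12\rho\log T$. If $B>10^{-6}\sqrt{T/\log T}$, the claim follows from $\kappa\ge1$. Otherwise the game of Theorem 1 gives $4\kappa/\Delta^{\rm mix}\ge\frac1{100}\sqrt{T/\log T}$. Substituting the order of $\Delta^{\rm mix}$ yields $B\kappa^2=\Omega(\sqrt T/\log^{5/2}T)$.

For the second claim, bound a minimum by the geometric mean:
$$\min\Big\{\sqrt{mT\log T},\ \frac{m\log^{3/2}T}{\beta(\Delta^{\rm mix})^2}\Big\}\le\frac m{\Delta^{\rm mix}}\cdot\frac{T^{1/4}\log T}{\sqrt\beta}.$$
Since $m\le K$ and $m\le T$, Theorem 7 loses a factor $O(\beta+\log T)$ on $\mathsf R_{\rm UCB}$. It loses a factor $O\big((1+T^{1/4}/\sqrt\beta)\log T\big)$ on $\mathsf R_{\rm Ts}$. Take $\beta$ to be a small constant multiple of $\rho$, and then take $C$ large. $\blacksquare$

## 6 Conclusion and Future Research

The Tsallis-INF and Maximin-UCB guarantees cannot be combined, and the factors lost on them obey $\rho\kappa^2=\tilde\Theta(\sqrt T)$. The conflict is confined to the bound $m/\Delta^{\rm mix}$. The other bounds can be held together at logarithmic cost.

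Three questions remain. First, our frontier is the worst case over game sizes, and we do not know its exact dependence on $m$. Second, we do not know whether the factor $\log m$ in Theorem 5 is necessary. Third, the lower bound applies to bilinear games, but our algorithm does not exploit linear structure.

## Appendix A. Technical Lemmas

We repeatedly use the elementary inequality
$$a\sqrt z-bz\le\frac{a^2}{4b}\qquad(a,z\ge0,\ b>0).\tag{3}$$

The next lemma is a standard Rényi-type change of measure. Theorem 1 needs it because Pinsker's inequality is too weak for rare events.

**Lemma 9.** *Let $u,u'$ be games with entries in $[-\frac12,\frac12]$ and $\pm1$ rewards. Fix a learner, an adversary and a stopping time $\tau\le T$. Let $\mathbb P,\mathbb P'$ be the laws of the history up to $\tau$. Suppose that $\sum_{t\le\tau}(u'(x_t,y_t)-u(x_t,y_t))^2\le s$ on every history. Then, for every $\lambda>1$ and every event $E$,*
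$$\mathbb P'(E)\le e^{2\lambda s}\,\mathbb P(E)^{1-1/\lambda},\qquad \mathrm{TV}(\mathbb P,\mathbb P')\le\tfrac12\sqrt{e^{8s}-1}.$$

**Proof.** Put $a_t=u(x_t,y_t)$, $\delta_t=u'(x_t,y_t)-a_t$ and $\zeta_t=r_t/(1+r_ta_t)$. The likelihood ratio is $Z=\prod_{t\le\tau}(1+\delta_t\zeta_t)$.

Under $\mathbb P$, given the past and the two actions, $\zeta_t$ has mean zero and lies in $[-2,2]$. Since $(1+\delta_t\zeta_t)^\lambda\le e^{\lambda\delta_t\zeta_t}$, Hoeffding's lemma bounds its conditional mean by $e^{2\lambda^2\delta_t^2}$. Optional stopping gives $\mathbb EZ^\lambda\le e^{2\lambda^2s}$.

The first claim is Hölder's inequality applied to $\mathbb E[Z\mathbb 1_E]$. The second follows from $\mathbb E|Z-1|\le\sqrt{\mathbb EZ^2-1}$. $\blacksquare$

**Proof of Lemma 4.** Keep a wealth $W^{e,\eta}$ for each expert $e$ and each rate $\eta\in\{2^{-i}/(4D):0\le i\le\lceil\log_2T\rceil\}$. The initial wealths are equal and sum to one. In round $t$, with sums over $e$ restricted to awake experts, set
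$$a^e=\sum_\eta\eta W^{e,\eta},\qquad a=\sum_ea^e,\qquad \pi^e=\frac{a^e}{\max\{1,a\}},\qquad q^t=b^t+\sum_e\pi^e(p^{t,e}-b^t).$$
This is a distribution because $\sum_e\pi^e\le1$. After the round, put $h_t=\sum_e\pi^ed_t^e$ and $c_t=(h_t)_+\mathbb 1[a>1]$. For each awake $e$, multiply $W^{e,\eta}$ by $1+\eta(d^e_t-c_t)$, which lies in $[\frac12,\frac32]$.

If $a\le1$, the total wealth changes by $h_t=h_t-c_t$. If $a>1$, it changes by $a(h_t-c_t)$, which is at most $h_t-c_t$ because $h_t\le c_t$. Hence the final total wealth $\Phi$ satisfies
$$0\le\Phi\le1+\sum_t(h_t-c_t)\le1+DT.$$
In particular, $0\le\sum_tc_t\le1+\sum_th_t$. Since $\mathbb E\sum_th_t=R(b)-R(q)$, the first claim follows.

Now fix $e$ and $\eta$. The ratio of the final to the initial value of $W^{e,\eta}$ is at most polynomial in $T$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get
$$\sum_{t:\,e\text{ awake}}d_t^e\ \le\ 1+\sum_th_t+\frac{O(\log T)}\eta+\eta\sum_{t:\,e\text{ awake}}(d^e_t-c_t)^2.$$
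Jensen's inequality gives $\mathbb E_tc_t^2\le\mathbb E_th_t^2\le\nu_t$. So the last sum has expectation at most $4\mathcal V^e$. Because $\mathcal V^e\le D^2T$, some rate lies within a factor two of $\min\{1/(4D),\sqrt{\log T/\mathcal V^e}\}$. Taking expectations at that rate proves the second claim. $\blacksquare$

## Appendix B. Proof of Theorem 5

We allow any fixed admissible $\gamma$, since Appendix C needs this. Let $x^*$ be a maximin row, and write $\ell_t=v^*-u(x_t,y_t)$ and $\Lambda=\log T\log m$. The *loss* of a set of calls is the sum of their $\ell_t$. Calls that play $x^*$ have $\ell_t\le0$.

### B.1 Basic Properties of Sweep

Let $G$ be the event that every block $Q$ satisfies
$$\Big|\sum_{t\in Q}\big(r_t-u(x_t,y_t)\big)\Big|\le\sqrt{L|Q|}.$$
A block is determined by its first round, its length and the kind of list it comes from. For each of these at most $2T^2$ choices, whether round $t$ belongs to the block is decided before $r_t$ is drawn. The Azuma–Hoeffding inequality and a union bound give $\mathbb P(G^c)\le4T^2e^{-L/2}=4T^{-3}$. So $G^c$ contributes $O(1)$ to each expectation below. We assume $G$ in B.1 and B.2.

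The index $U(x)$ never increases, and $U(x^*)\ge v^*$ always. Hence every leader has $U(x)\ge v^*$, and $V\ge v^*$ always. Let $V_k$ and $V_{k+1}$ be the values of $V$ at the start and end of phase $k$, where the last phase may be incomplete. Put $w_k=V_k-v^*\ge0$. A played row is either in $S$ or a leader, so
$$x\text{ is played in phase }k\quad\Longrightarrow\quad U(x)\ge v^*-\theta_k\text{ at the start of phase }k.\tag{4}$$

**Lemma 10.**

*(a) Every block $Q$ within phase $k$ has loss at most $4\sqrt{L|Q|}-w_{k+1}|Q|$.*

*(b) The total loss of all calls is $O(\sqrt{mT\log T})$.*

*(c) A pair $(x,y)$ with $\Delta_{xy}>0$ is played on $O(\Lambda/\Delta_{xy}^2)$ calls.*

**Proof.** (a) A row played in phase $k$ has $\widetilde U(x)\ge V_{k+1}$ just before the call. For a member of $S$ this holds because $\widetilde U(x)\ge V_k$. For a leader it holds because $\widetilde U(x)\ge U(x)\ge V_{k+1}$.

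Apply this at the last call of $Q$ to the block formed by its other calls, if there are any. With $G$, it gives
$$\sum_{t\in Q}\big(V_{k+1}-u(x_t,y_t)\big)\le3\sqrt{L(|Q|-1)}+2\le4\sqrt{L|Q|}.$$

(b) By (a) and Cauchy–Schwarz, phase $k$ loses at most $4\sqrt{Lmn_k}$. Sum over the phases, all of which have $n_k\le T$.

(c) Write $\Delta=\Delta_{xy}$. By (a), the pair is played at most $16L/\Delta^2$ times in each phase. Let $k$ be the last phase in which it is played.

Suppose $\theta_k\le\Delta/2$, and that the pair was played $N\ge1$ times before phase $k$. Those plays form a block, so (4) gives $v^*-\Delta/2\le v^*-\Delta+2\sqrt{L/N}$. Thus $N\le16L/\Delta^2$, and the total is at most $32L/\Delta^2$.

If instead $\theta_k>\Delta/2$, then $n_k=O(mL/\Delta^2)$. The total is at most $\sum_{j\le k}\min\{2^j,16L/\Delta^2\}=O(L\log m/\Delta^2)$. $\blacksquare$

### B.2 The Cost of Dropping the Maximin Row

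A call is *early* if $x^*\in S$ when it is made, and *late* otherwise. For $x\ne x^*$, define
$$Z_{k,x}=\sum_{\substack{\text{calls }t\text{ of phase }k\\ \text{with }x,x^*\in S_t}}\Big(\mathbb 1\big[x_t\in\{x,x^*\}\big]+\frac1m\Big),\qquad Z_x=\sum_kZ_{k,x}.$$
Let $P_k$ be the loss of phase $k$, and $P_k^{\rm late}$ the loss of its late calls.

**Lemma 11.** $\displaystyle\sum_k\big(P_k+(P_k^{\rm late})_+\big)\le O(\sqrt\Lambda)\sum_{x\ne x^*}\sqrt{Z_x}.$

**Proof.** Put $g_k=(w_{k+1}n_k-4\sqrt{Ln_k})_+$ for a complete phase. Put $g_k=0$ for an incomplete phase and for $k=-1$. If row $x$ is played $N_{k,x}$ times in phase $k$, then
$$P_k\le4\sum_{x\ne x^*}\sqrt{LN_{k,x}}-g_k.\tag{5}$$
When $g_k>0$, this follows from Lemma 10(a) applied to all rows, with $N_{k,x^*}\le n_k$. When $g_k=0$, apply it to the rows $x\neq x^*$ and discard the plays of $x^*$.

Call phase $k$ *low* if $w_k\le\theta_k$, and *high* otherwise. Phase 0 is low and has no late call. For $k\ge1$ and any $j\ge1$, the definition of $g_{k-1}$ and $8\sqrt2+4\le16$ give
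$$8\sqrt{Ljn_k}-g_{k-1}\le16\sqrt{Ljn_{k-1}}-w_kn_{k-1}.\tag{6}$$
Let $\mathcal K_x$ be the set of low phases in which $x$ is played. We first show that every phase satisfies
$$P_k+(P_k^{\rm late})_+\le g_{k-1}-g_k+68\sum_{x\ne x^*:\ k\in\mathcal K_x}\sqrt{LZ_{k,x}}.\tag{7}$$

*High phases.* The late plays of a row within a phase form a block. By (5) and Lemma 10(a), the left side of (7) is at most $8\sqrt{Lmn_k}-g_k$. Since $w_k>\theta_k\ge16\sqrt{mL/n_{k-1}}$, the right side of (6) with $j=m$ is negative. This proves (7).

*Low phases.* Every row with $U(x)\ge v^*$ at the start of a low phase is put in $S$. So $x^*$ and all rows played in the phase start in $S$.

Fix such a row $x\ne x^*$. Suppose that one of $x,x^*$ is removed during the phase, and let $x'$ be the first to go. Its removal is caused by a block of some size $N\le Z_{k,x}$, and from then on $U(x')<V_k-\sqrt{L/N}$. Consequently, for $a\ge0$,
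$$U(x')\ge v^*-a\text{ at some time after the removal}\quad\Longrightarrow\quad\sqrt{L/Z_{k,x}}<w_k+a.\tag{8}$$

Let $J$ be the set of rows $x\ne x^*$ played late in this phase, and let $j=|J|$. For $x\in J$, (8) applies with $a=0$. Indeed, either $x'=x^*$, or $x'=x$ and the late play of $x$ is as a leader. Hence $w_k>0$ and $L/w_k\le\sqrt{LZ_{k,x}}$ for every $x\in J$.

Each row $x\ne x^*$ has at most $Z_{k,x}$ early plays. The rows of $J$ have at most $n_k$ late plays in total. By (5), Lemma 10(a) and Cauchy–Schwarz,
$$P_k+(P_k^{\rm late})_+\le4\sum_{x\ne x^*:\ k\in\mathcal K_x}\sqrt{LZ_{k,x}}+8\sqrt{Ljn_k}-g_k.$$
If $j=0$, this implies (7). If $j\ge1$, then (6) and (3) give
$$8\sqrt{Ljn_k}-g_{k-1}\le\frac{64Lj}{w_k}\le64\sum_{x\in J}\sqrt{LZ_{k,x}},$$
which again implies (7).

*Summing over phases.* The terms $g_{k-1}-g_k$ telescope to a nonpositive number. It remains to show that
$$\sum_{k\in\mathcal K_x}\sqrt{Z_{k,x}}=O\big(\sqrt{Z_x\log m}\big).$$
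This is clear if $|\mathcal K_x|\le1$. Otherwise let $k'$ be the second largest element of $\mathcal K_x$. Phase $k'$ is complete. Since $x$ is played in a later phase, (4) shows that $U(x)\ge v^*-\theta_{k'}$ at the end of phase $k'$.

If neither $x$ nor $x^*$ is removed in phase $k'$, then $Z_{k',x}\ge n_{k'}/m$. Otherwise, (8) with $a=\theta_{k'}$ gives $Z_{k',x}>L/(2\theta_{k'})^2=n_{k'}/(2304m)$. In both cases $n_{k'}/m=O(Z_x)$.

Because $Z_{k,x}\le2n_k$, the phases with $n_k\le n_{k'}/m$ contribute $O(\sqrt{n_{k'}/m})=O(\sqrt{Z_x})$. Only $O(\log m)$ elements of $\mathcal K_x$ remain, and Cauchy–Schwarz bounds their contribution by $O(\sqrt{Z_x\log m})$. $\blacksquare$

### B.3 Completing the Proof

The regret of Algorithm 2 decomposes as
$$\mathrm{PSMR}_T=F_\gamma+\gamma R(s),\qquad F_\gamma=\tfrac12R(b)+\tfrac18R(q)+\big(\tfrac38-\gamma\big)R(\bar q).\tag{9}$$
We show that $F_\gamma$ obeys all three bounds of Theorem 5, for every admissible $\gamma$. The theorem is the case $\gamma=0$.

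The estimates in Algorithm 2 have the means required by Lemma 4. For the first copy of Bet we may take $D=2m$ and $\nu_t=2(|S_t|-1)_+$. For the second we may take $D=1/\gamma$ and $\nu_t=2/\gamma$. Hence $R(q)$ and $R(\bar q)$ are at most $R(b)+1$. Moreover, $R(b)$ is twice the expected loss of the calls to Sweep. Lemma 10(b) and (c) now give $F_\gamma\le O(\sqrt{mT\log T})$ and $F_\gamma\le O(K\Lambda)$.

Suppose now that $(x^*,y^*)$ is a strict PSNE. Define
$$M_x=\mathbb E\sum_t\mathbb 1[x^*\in S_t]\,b^t_x,\qquad \Gamma=\sum_{x\ne x^*}\sqrt{M_x},\qquad Y=\mathbb E\sum_t\mathbb 1[x^*\in S_t,\ y_t\ne y^*],$$
$$R^{\rm late}=\mathbb E\sum_t\mathbb 1[x^*\notin S_t]\big(v^*-u(b^t,y_t)\big).$$

By Lemma 10(c), the rounds with $y_t=y^*$ contribute $O(\Lambda/(\Delta^r_x)^2)$ to $M_x$. The other rounds contribute at most $Y$ to $\sum_xM_x$. Therefore
$$\Gamma\le O(H\sqrt\Lambda)+\sqrt{mY}.\tag{10}$$

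Sweep samples uniformly from $S_t$, so
$$\mathbb EZ_x=\frac12\,\mathbb E\sum_t\mathbb 1[x,x^*\in S_t]\Big(\frac2{|S_t|}+\frac1m\Big)\le\frac32M_x.$$
Lemma 11 and Jensen's inequality then give
$$\max\{R(b),\ R(b)+R^{\rm late}\}\le O(\sqrt\Lambda\,\Gamma+1).\tag{11}$$

Next we bound the variance of the expert $x^*$. When $x^*\in S_t$,
$$|S_t|-1\le\frac{2(|S_t|-1)^2}{|S_t|}=2\Big(\sum_{x\ne x^*}\sqrt{b_x^t}\Big)^2.$$
Minkowski's inequality therefore gives $\mathcal V^{x^*}\le4\Gamma^2$. The advantage of this expert over the baseline is
$$\mathbb E\sum_{t:\,x^*\in S_t}\big(u(x^*,y_t)-u(b^t,y_t)\big)\ge\Delta^cY+R(b)-R^{\rm late}.$$
By Lemma 4,
$$R(q)\le R^{\rm late}-\Delta^cY+O\big(\Gamma\sqrt{\log T}+m\log T\big).$$

Substitute this and $R(\bar q)\le R(b)+1$ into (9). Using (11), (10) and (3) in turn,
$$\begin{aligned}F_\gamma&\le\big(\tfrac34-\gamma\big)R(b)+\tfrac18\big(R(b)+R^{\rm late}\big)-\tfrac18\Delta^cY+O\big(\Gamma\sqrt{\log T}+m\log T\big)\\&\le O\big(H\Lambda+\sqrt{m\Lambda Y}\big)-\tfrac18\Delta^cY\\&\le O\Big(\Big(H+\frac m{\Delta^c}\Big)\Lambda\Big).\qquad\blacksquare\end{aligned}$$

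## Appendix C. Proof of Theorem 7

The value of $\gamma$ in (2) always lies in $[\frac1T,\frac14]$. Condition on it, so that (9) and the bounds on $F_\gamma$ apply.

Condition further on the set of rounds with $I_t=3$. Tsallis-INF then plays a fixed number of rounds against an adaptive adversary, namely the true adversary together with the rest of Algorithm 2. This number has mean $\gamma T$. Applying (1) and Jensen's inequality gives
$$\gamma R(s)\le O\big(\sqrt{m\gamma T}\big)-\Delta^{\rm mix}\gamma T.\tag{12}$$
Given a strict PSNE, we also get $\gamma R(s)\le O(H\log T/\Delta^c)$. With the bounds on $F_\gamma$, this proves the worst-case bound and the strict-PSNE bound for every $\gamma$.

Averaging over $\xi$,
$$\mathbb E\sqrt{m\gamma T}\le\int_0^{1/T}\sqrt{mT}\,d\xi+\int_{1/T}^1\frac{\beta m}\xi\,d\xi\le1+\beta m\log T.$$
This proves the bound $O((K\log m+\beta m)\log T)$.

Finally, let $\Delta=\Delta^{\rm mix}>0$. For $\gamma\ge(\log T)/T$, Lemma 4 and (12) give
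$$R(\bar q)\le R(s)+O\Big(\sqrt{\frac{T\log T}\gamma}+\frac{\log T}\gamma\Big)\le-\Delta T+C_1\sqrt{\frac{mT\log T}\gamma}$$
for a universal $C_1\ge1$. Put $\gamma_0=4C_1^2m\log T/(\Delta^2T)$, which is at least $(\log T)/T$. Then $R(\bar q)\le-\Delta T/2$ whenever $\gamma\ge\gamma_0$.

If $\gamma_0>\frac14$, the worst-case bound is already $O(m\log T/\Delta)$. Otherwise, by (2), the event $\gamma\ge\gamma_0$ has probability
$$p=\min\Big\{1,\ \frac{\beta\Delta}{2C_1\sqrt{\log T}}\Big\}.$$
In (9), the coefficient of $R(\bar q)$ is at least $\frac18$, and each of the four terms is at most $O(\sqrt{mT\log T})$ for every $\gamma$. Averaging over $\gamma$ and applying (3),
$$\mathrm{PSMR}_T\le O\big(\sqrt{mT\log T}\big)-\frac{p\Delta T}{16}\le O\Big(\frac{m\log T}{p\Delta}\Big)=O\Big(\frac{m\log T}\Delta+\frac{m\log^{3/2}T}{\beta\Delta^2}\Big).\qquad\blacksquare$$
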